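\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,algorithm,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Exact distributed Nash equilibrium seeking on inscribed polyhedrons with $O(n\log(1/\epsilon))$ vertices per player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study distributed Nash equilibrium seeking in strongly monotone aggregative games whose $n$-dimensional feasible sets are replaced by inscribed polyhedrons. The accuracy theorem of Xu, Chen, Qi, and Hong gives an $\epsilon$-Nash equilibrium with $\epsilon=O(s^{-1/(n-1)})$ from $s$ vertices per player. We first show that the best rate for polyhedrons fixed in advance is $s^{-2/(n-1)}$. We then let each player refine its polyhedron during play. Under the same assumptions, the resulting algorithm stays feasible and converges exponentially to the exact equilibrium, and $\epsilon$ decays as $\exp(-s/(Cn\chi))$, where $\chi$ is the condition number and $C$ is an absolute constant. Only $O(n^2)$ vertices are stored at a time. Furthermore, we prove that the dependence on $n$ and $\epsilon$ is optimal among deterministic methods, and we remove the factor $\chi$ from the average number of inserted vertices in potential games.
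\end{abstract}

\begin{IEEEkeywords}
$\epsilon$-Nash equilibrium; Inscribed polyhedron; Support query; Distributed algorithm; Aggregative game.
\end{IEEEkeywords}

\section{Introduction}
Aggregative games model markets and networks in which the cost of a player depends on the others through an average. Their Nash equilibria (NE) can be computed over a communication graph by combining gradient steps with average tracking \cite{koshal}, at an exponential rate if the game is strongly monotone \cite{liang,carnevale}. These algorithms project exactly onto each local feasible set, which may be expensive.

To avoid such projections, Xu, Chen, Qi, and Hong \cite{xu} replaced each feasible set in $\R^n$ by an inscribed polyhedron, built offline from maximizers of linear functions. We call one such maximization a \emph{support query}. Their main result \cite[Theorem 2]{xu} shows that the approximate game yields an $\epsilon$-NE with $\epsilon=O(\sqrt h)$, where $h$ is the Hausdorff error. Since $s$ vertices give $h=O(s^{-2/(n-1)})$ \cite{bronstein}, this guarantee calls for about $\epsilon^{-(n-1)}$ vertices.

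Support queries also underlie Frank--Wolfe methods. For example, \cite{wang} designed one for distributed aggregative optimization, while \cite{hough,harks} proved convergence and sublinear rates for monotone variational inequalities. Logarithmic query bounds on general convex sets have come from centralized cutting-plane methods. In particular, \cite{cox} treated affine monotone operators, and \cite{dong} treated decomposable convex minimization with separation oracles. The procedure of \cite{hazan} separates or decomposes a single point with $O(n\log(1/\epsilon))$ support queries, so restarting it in every iteration costs a second logarithm. The closest work known to us is \cite{halbey}, which removed that logarithm by reusing old answers. It minimizes a convex function, evaluated at feasible points only, with $O(n^2\log n\,\log(n/\epsilon))$ support queries. It allows nonsmooth objectives, but does not cover games or networks.

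The motivation here is to determine how many vertices a player really needs under the assumptions of \cite{xu}. Our contributions are as follows.
\begin{itemize}
\item For fixed polyhedrons, an elementary argument sharpens $\epsilon=O(\sqrt h)$ to $\epsilon=O(h)$ and shows that about $\epsilon^{-(n-1)/2}$ vertices are unavoidable (Theorem \ref{t1}).
\item Our main result (Theorem \ref{t2}) passes this barrier with no additional assumption. We give a distributed algorithm that converges exponentially to the exact NE and reaches an $\epsilon$-NE after \emph{every} player has generated $O(n\chi\log(1/\epsilon))$ vertices, where $\chi$ is the condition number. The count is independent of the graph and of the shape of the sets, and the number of players enters only the logarithm.
\item We prove that $\Omega(n\log(1/\epsilon))$ support queries are necessary for small $\epsilon$ (Theorem \ref{t3}). For potential games, an average of $O(n\log(1/\epsilon))$ inserted vertices and $O((n+\chi)\log(1/\epsilon))$ queries suffices (Theorem \ref{t4}). For bounded $\chi$, our bounds save a factor $n\log n$ over \cite{halbey} even with one player.
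\end{itemize}

Several ingredients are borrowed. Growing an inner polyhedron is the idea of simplicial decomposition \cite{hearn}, and querying at a dual center is that of \cite{goffin}. Our center is a regularized version of the inscribed-ellipsoid center of \cite{tke}. The outer step is that of \cite{malitsky}, with the stopping test of \cite{lan} and a relative tolerance in the spirit of \cite{solodov}. The new step is Lemma \ref{l4}, which pays for each vertex by a decrease in the distance to a moving target, so that the refinement is never restarted.

Section \ref{s2} formulates the problem, and Section \ref{s3} studies fixed and refined polyhedrons. Then Section \ref{s4} presents the algorithm and the main theorem, while Section \ref{s5} gives the lower bound and treats potential games. Finally, Section \ref{s6} concludes.

\section{Aggregative game model}\label{s2}
This section fixes the notation and recalls the model of \cite{xu}.

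\subsection{Notations and preliminaries}
The Euclidean norm and inner product are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and $\mathbf B_r$ is the ball of radius $r$ about the origin. Logarithms are natural, and $\log^+=\max\{\log,0\}$. We write $B\succ0$ for a symmetric positive definite matrix. Bold letters stack the vectors of all players.

The digraph $\mathcal G$ has weights $a_{ij}\ge0$, degrees $d_i=\sum_ja_{ij}$, maximal degree $\bar d$, and Laplacian $L$. It is weight-balanced if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. The least positive eigenvalue of $(L+L^{\mathrm T})/2$ is $\lambda$.

\subsection{Problem formulation}
Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subseteq\R^n$ to solve
\begin{equation}\label{game}
\min_{x_i\in\Omega_i}J_i(x_i,\bx_{-i})=f_i(x_i,\mathcal Q(\bx)),\qquad \mathcal Q(\bx)=\frac1N\sum_{j=1}^Nq_j(x_j)\in\R^M .
\end{equation}
Let $\bm\Omega=\prod_i\Omega_i$, and let $F(\bx)$ stack the gradients $\nabla_{x_i}J_i(\bx)$. Replacing $\mathcal Q(\bx)$ by an estimate $\zeta_i$ in the $i$th gradient gives a map $U_i(x_i,\zeta_i)$, so that $U(\bx,\bm1_N\otimes\mathcal Q(\bx))=F(\bx)$.

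\begin{definition}
A profile $\bx\in\bm\Omega$ is an $\epsilon$-NE if $J_i(\bx)\le J_i(y_i,\bx_{-i})+\epsilon$ for all $i$ and $y_i\in\Omega_i$. A $0$-NE is an NE.
\end{definition}

\begin{assumption}[{\cite[Assumption 1]{xu}}]\label{a1}\
\begin{itemize}
\item Each $\Omega_i$ is nonempty, compact, and convex.
\item Each $J_i$ is $\varsigma$-Lipschitz on $\bm\Omega$, and $J_i$ and $q_i$ are continuously differentiable in $x_i$. For some $\kappa>0$, $\ip{F(\bx)-F(\bm y)}{\bx-\bm y}\ge\kappa\|\bx-\bm y\|^2$ on $\bm\Omega$.
\item $U$ has Lipschitz constants $c_1$ in $\bx\in\bm\Omega$ and $c_2$ in $\bm\zeta$, and each $q_i$ has Lipschitz constant $c_3$ on $\Omega_i$, with $c_1,c_2,c_3>0$.
\item $\mathcal G$ is strongly connected and weight-balanced.
\end{itemize}
\end{assumption}

Then $F$ is Lipschitz on $\bm\Omega$ with constant $c=c_1+c_2c_3$. We may take $\kappa\le c$, and we put $\chi=c/\kappa$. Let $D>0$ bound the diameters of the sets $\Omega_i$. Since $F$ need not be monotone outside $\bm\Omega$, gradients will be evaluated at feasible points only.

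Player $i$ accesses $\Omega_i$ only by support queries. Given $u\in\R^n$, a query returns some $v\in\arg\max_{y\in\Omega_i}\ip uy$. An inscribed polyhedron $\mathcal D_i$ is the convex hull of finitely many boundary points of $\Omega_i$. The \emph{approximate game} is \eqref{game} with $\mathcal D_i$ in place of $\Omega_i$.

\begin{lemma}\label{l1}
Under Assumption \ref{a1}, game \eqref{game} has a unique NE $\bx^*$, characterized by $\ip{F(\bx^*)}{\bx-\bx^*}\ge0$ for all $\bx\in\bm\Omega$, and likewise for every approximate game. Every $\bx\in\bm\Omega$ is a $2\varsigma\|\bx-\bx^*\|$-NE of \eqref{game}.
\end{lemma}
The first claim is standard \cite[Proposition 1.4.2, Theorem 2.3.3]{fp}. The second, also used in \cite{xu}, follows by comparing $J_i(\bx)$ with $J_i(\bx^*)$ and $J_i(y_i,\bx_{-i})$ with $J_i(y_i,\bx^*_{-i})$.

\section{Problem approximation}\label{s3}
We first determine what polyhedrons chosen independently of the payoffs can achieve.

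\begin{theorem}\label{t1}
(1) Under Assumption \ref{a1}, if every $\mathcal D_i$ is within Hausdorff distance $h$ of $\Omega_i$, then the NE of the approximate game is a $\varsigma h$-NE of \eqref{game}.

(2) Let $n\ge2$ and $\Omega_1=\mathbf B_1$. For every $\mathcal D_1\subseteq\Omega_1$ with $s$ vertices, there is a unit vector $w$ such that, for $J_1=\frac12\|x_1-2w\|^2$, every $\epsilon$-NE with $x_1\in\mathcal D_1$ has $\epsilon\ge\frac12s^{-2/(n-1)}$.
\end{theorem}
\begin{IEEEproof}
(1) Any deviation in $\Omega_i$ is within $h$ of a deviation in $\mathcal D_i$, and the latter is not profitable.

(2) Put $h=\frac12s^{-2/(n-1)}$. A spherical cap of angular radius $\varphi\le\pi/2$ has normalized measure at most $\frac12\sin^{n-1}\varphi$. So for each vertex $v$, the unit vectors with $\ip wv\ge1-h$ have measure at most $\frac12(2h)^{(n-1)/2}=1/(2s)$. Hence some unit $w$ satisfies $\ip w{x_1}\le1-h$ on $\mathcal D_1$. There $J_1\ge\frac12(1+h)^2\ge\frac12+h$, whereas $J_1=\frac12$ at $x_1=w$.
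\end{IEEEproof}

To do better, the vertices must be chosen during play. We describe the choice for one player and drop the index $i$. For a nonempty finite $V\subseteq\Omega$, put $a_v=(-v,1)\in\R^{n+1}$ and
\[
\mathcal A_V=\{(u,t,B)\in\R^n\times\R\times\R^{(n+1)\times(n+1)}:\ B\succ0,\ \|Ba_v\|\le t-\ip uv\ \ \forall v\in V\}.
\]
This convex cone describes the ellipsoids, with center $(u,t)$ and shape $B$, that lie in the epigraph of the support function of $\conv V$. Let $\nu(B)=\frac12\sum_{l=1}^n\|Be_l\|^2$, where $e_1,\dots,e_n$ are the first $n$ coordinate vectors of $\R^{n+1}$. Given a target $z\in\R^n$ and a tolerance $\delta>0$, write $\tau=\delta/(n+1)$ and consider the convex program
\begin{equation}\label{sub}
\omega(V,z,\delta)=\min_{(u,t,B)\in\mathcal A_V}\ t+\tfrac12\|u-z\|^2+\nu(B)-\tau\log\det B .
\end{equation}
Without $B$, this is the dual of the quadratic program that projects $z$ onto $\conv V$. For the analysis, define for $y\in\conv V$
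\begin{equation}\label{psi}
\Psi(V,\delta,y)=\sup_{(u,t,B)\in\mathcal A_V}\ \log\det B-\frac{t-\ip uy+\nu(B)}{\tau}.
\end{equation}

\begin{lemma}\label{l2}
Problem \eqref{sub} has a unique solution $(u,t,B)$. With $x=z-u$, the following hold.
\begin{enumerate}
\item $x\in\conv V$ and $t\le\ip ux+\delta$.
\item For $y\in\conv V$, $\ \omega(V,z,\delta)\ge\frac12\|z\|^2-\frac12\|z-y\|^2-\tau\Psi(V,\delta,y)$, with equality at $y=x$.
\item Some nonempty subset of $V$ with at most $(n+1)(n+4)/2$ points gives the same solution.
\end{enumerate}
\end{lemma}

The next lemma adapts the volume inequality for inscribed ellipsoids \cite{tke} to the objective in \eqref{sub}.

\begin{lemma}\label{l3}
If $(u,t,B)$ solves \eqref{sub} and $\ip uv\ge t$, then $\omega(V\cup\{v\},z,\delta)\ge\omega(V,z,\delta)+\tau\log\frac98$.
\end{lemma}

The proofs are in Appendices \ref{pA} and \ref{pB}. These lemmas lead to the following procedure.

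\begin{algorithm}[H]
\caption{$\mathrm{Refine}(V,z,\delta)$}\label{alg1}
\textbf{Step 1}: Solve \eqref{sub}, set $x=z-u$, and reduce $V$ as in Lemma \ref{l2}(3).

\textbf{Step 2}: Query $v\in\arg\max_{y\in\Omega}\ip uy$. If $\ip u{v-x}\le\delta$, return $(V,x)$. Otherwise insert $v$ into $V$ and go to Step 1.
\end{algorithm}

An inserted point lies on the boundary of $\Omega$ and satisfies $\ip uv>t$, so it raises $\omega$ by at least $\tau\log\frac98$. The choice $u=0$, $B=I$, $t=\max_{v\in\Omega}\|a_v\|$ bounds $\omega$ from above uniformly in $V$. Therefore the procedure stops, and its output satisfies
\begin{equation}\label{gap}
x\in\conv V\subseteq\Omega,\qquad \ip{z-x}{y-x}\le\delta\quad\forall y\in\Omega .
\end{equation}
Our key lemma, proved in Appendix \ref{pC}, counts the insertions over a whole sequence of calls.

\begin{lemma}\label{l4}
Let $x^0\in\Omega$, $V^0=\{x^0\}$, $\delta^0\ge D^2$, and $(V^j,x^j)=\mathrm{Refine}(V^{j-1},z^j,\delta^j)$ for arbitrary $z^j\in\R^n$ and $\delta^j>0$. Put
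\[
w^j=\tfrac12\|z^j-x^{j-1}\|^2-\tfrac12\|z^j-x^j\|^2=\ip{z^j-x^{j-1}}{x^j-x^{j-1}}-\tfrac12\|x^j-x^{j-1}\|^2 .
\]
Then the number of insertions in the first $k$ calls is at most
\begin{equation}\label{count}
8.5(n+1)\Big[2+\log^+\frac{\delta^0}{\delta^k}+\sum_{j=1}^k\Big(\log^+\frac{\delta^j}{\delta^{j-1}}+\frac{w^j}{\delta^j}\Big)\Big].
\end{equation}
\end{lemma}

\section{Distributed algorithm}\label{s4}
In this section, we combine the refinement with gradient play and average tracking. Set
\[
\alpha=\frac1{16c},\qquad\gamma=\frac1{18\chi},\qquad W=I_N-\frac{L}{2\bar d},\qquad K=\Big\lceil\frac{4\bar d}{\lambda}\log(8\chi)\Big\rceil,
\]
with $W=K=1$ if $N=1$. Multiplication by $W^K$ takes $K$ exchanges between neighbors.

\begin{algorithm}[H]
\caption{for each player $i$}\label{alg2}
\textbf{Initialization}: Take a boundary point $x_i^0$ of $\Omega_i$, and set
\[
V_i^0=\{x_i^0\},\quad z_i^0=x_i^0,\quad\delta_i^0=D^2,\quad\zeta_i^0=\textstyle\sum_j[W^K]_{ij}q_j(x_j^0),\quad g_i^{-1}=g_i^0=U_i(x_i^0,\zeta_i^0).
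\]
\textbf{Iteration} $k=0,1,\dots$:
\begin{align}
z_i^{k+1}&=x_i^k-\alpha(2g_i^k-g_i^{k-1}),\notag\\
\delta_i^{k+1}&=\tfrac12\delta_i^k+\tfrac1{384}\|z_i^{k+1}-z_i^k\|^2,\label{tol}\\
(V_i^{k+1},x_i^{k+1})&=\mathrm{Refine}(V_i^k,z_i^{k+1},\delta_i^{k+1}),\notag\\
\zeta_i^{k+1}&=\textstyle\sum_j[W^K]_{ij}\big(\zeta_j^k+q_j(x_j^{k+1})-q_j(x_j^k)\big),\notag\\
g_i^{k+1}&=U_i(x_i^{k+1},\zeta_i^{k+1}).\notag
\end{align}
\end{algorithm}

Only estimates of the aggregate are transmitted. To measure the initial error, fix any $R>0$ with
\[
R^2\ge ND^2+\alpha^2\|\bg^0\|^2+c_3^{-2}\|\bm q(\bx^0)-\bm1_N\otimes\mathcal Q(\bx^0)\|^2 .
\]
Algorithm \ref{alg2} does not use $R$. Denote
\begin{gather*}
r_k=\|\bx^k-\bx^*\|,\quad \ell_k=\|\bx^k-\bx^{k-1}\|,\quad \bb^k=\bg^k-\bg^{k-1},\quad G_k=\ip{F(\bx^k)}{\bx^k-\bx^*},\quad\Delta_k=\textstyle\sum_i\delta_i^k,\\
T_0=48R^2,\qquad T_k=\ell_k^2+\tfrac34T_{k-1},\qquad E_k=r_k^2-2\alpha\ip{\bb^k}{\bx^k-\bx^*}+\tfrac7{16}T_k .
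\end{gather*}
Note that $G_k\ge\kappa r_k^2$ and $E_0\le22R^2$. The following lemma is proved in Appendix \ref{pD}.

\begin{lemma}\label{l5}
Under Assumption \ref{a1}, with \eqref{tol} or with any other positive tolerances, we have for all $k\ge0$
\begin{gather}
\|\bg^k-F(\bx^k)\|\le\tfrac\kappa4\sqrt{T_k},\qquad\alpha\|\bb^k\|\le\tfrac18\sqrt{T_k},\qquad\|\bz^{k+1}-\bz^k\|^2\le2T_k,\label{inc}\\
\tfrac78r_k^2+\tfrac5{16}T_k\le E_k\le\tfrac98r_k^2+\tfrac9{16}T_k,\label{equiv}\\
(1+\gamma)E_{k+1}+\tfrac\alpha2G_{k+1}+\tfrac1{32}T_k\le E_k+2\Delta_{k+1}.\label{desc}
\end{gather}
\end{lemma}

Lemmas \ref{l4} and \ref{l5} together give the main result.

\begin{theorem}\label{t2}
Under Assumption \ref{a1}, Algorithm \ref{alg2} has the following properties for all $k\ge1$.
\begin{enumerate}
\item $\bx^k\in\bm\Omega$ and $\|\bx^k-\bx^*\|\le6Re^{-k/(38\chi)}$.
\item Each $\mathcal D_i^k=\conv V_i^k$ is an inscribed polyhedron with at most $(n+1)(n+4)/2$ vertices. Both $\bx^k$ and the NE of the approximate game on $\prod_i\mathcal D_i^k$ are $\epsilon$-NE of \eqref{game} with
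\[
\epsilon=68\chi\varsigma R\,e^{-k/(38\chi)} .
\]
\item In the first $k$ iterations, each player makes at most $17(n+1)\big(100k+\log(R/D)\big)$ support queries.
\end{enumerate}
Consequently, for $0<\epsilon\le\varsigma D$, an $\epsilon$-NE is reached after each player has generated at most
\begin{equation}\label{main}
Cn\chi\log\frac{2\chi\varsigma R}{\epsilon}
\end{equation}
vertices, where $C$ is an absolute constant.
\end{theorem}
\begin{IEEEproof}
We claim that $\Delta_{k+1}\le T_k/64$. We have $\Delta_0=ND^2\le T_0/48$, and for $k\ge1$ induction gives $\Delta_k\le T_{k-1}/64\le T_k/48$. In both cases, \eqref{tol} and \eqref{inc} give $\Delta_{k+1}\le T_k/96+T_k/192=T_k/64$. Thus \eqref{desc} yields
\begin{equation}\label{rate}
(1+\gamma)E_{k+1}+\tfrac\alpha2G_{k+1}\le E_k,\qquad E_k\le22R^2(1+\gamma)^{-k}.
\end{equation}
Since $\log(1+\gamma)\ge1/(19\chi)$, part (1) follows from \eqref{gap} and \eqref{equiv}.

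For part (2), the number of vertices is bounded by Lemma \ref{l2}(3). Let $\bm y$ be the NE of the approximate game. As $\bx^k$ is feasible for that game, Lemma \ref{l1} and monotonicity give
\[
\kappa\|\bm y-\bx^*\|^2\le\ip{F(\bm y)}{\bm y-\bx^*}\le\ip{F(\bm y)}{\bx^k-\bx^*}\le c\|\bm y-\bx^*\|r_k+G_k .
\]
By \eqref{rate}, $G_k\le32cE_{k-1}\le768cR^2(1+\gamma)^{-k}$. Hence
\[
\|\bm y-\bx^*\|\le\chi r_k+\sqrt{G_k/\kappa}\le34\chi Re^{-k/(38\chi)},
\]
and Lemma \ref{l1} applies to both $\bm y$ and $\bx^k$.

For part (3), fix a player and drop its index. Inequality \eqref{gap} holds for $(z^{j-1},x^{j-1},\delta^{j-1})$, also when $j=1$ because $z^0=x^0$. Taking $y=x^j$ there, we get
\[
w^j\le\delta^{j-1}+\ip{z^j-z^{j-1}}{x^j-x^{j-1}}-\tfrac12\|x^j-x^{j-1}\|^2\le\delta^{j-1}+\tfrac12\|z^j-z^{j-1}\|^2\le192\,\delta^j .
\]
Moreover, $2\delta^j\ge\delta^{j-1}$ implies $\log^+(\delta^j/\delta^{j-1})\le\log(2\delta^j/\delta^{j-1})$, and these terms telescope. So the bracket in \eqref{count} is at most $2+193k+\log^+(\delta^k/D^2)$. By \eqref{equiv} and \eqref{rate}, $\delta^k\le T_{k-1}/64\le1.1R^2$. The bracket is therefore at most $196k+2\log(R/D)$. Each call makes exactly one query that is not inserted, which proves part (3).

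Finally, take $k=\lceil38\chi\log(68\chi\varsigma R/\epsilon)\rceil$ and use $R/D\le\varsigma R/\epsilon$ to obtain \eqref{main}.
\end{IEEEproof}

\begin{remark}
In terms of the number $s$ of generated vertices, \eqref{main} reads $\epsilon\le2\chi\varsigma R\,e^{-s/(Cn\chi)}$, against $O(s^{-1/(n-1)})$ in \cite{xu}. No curvature, interior point, or converse Lyapunov constant is involved. The local step \eqref{sub} is a log-determinant program, which costs more than a quadratic program of the same size, but it has $O(n^2)$ variables and constraints for every $\epsilon$. As in \cite{xu}, local programs are assumed to be solved exactly. The numerical constants have not been optimized.
\end{remark}

\section{Complexity analysis}\label{s5}
The two subsections below examine the factors $n\log(1/\epsilon)$ and $\chi$ in \eqref{main}.

\subsection{For the dimension and the accuracy}
Consider $J_i=\frac12\|x_i\|^2$ and $q_i=0$, with $\Omega_1\subseteq\mathbf B_6$ and $\Omega_i=\{0\}$ for $i>1$. Assumption \ref{a1} holds with $\chi\le2$ and $\varsigma=6$. The next proof adapts the resisting oracle of Nemirovsky and Yudin \cite{ny} to support queries.

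\begin{theorem}\label{t3}
Let $n\ge2$. Suppose that a deterministic method, given a point of $\Omega_1$ and at most $s$ support queries, returns an $\epsilon$-NE of this game for every compact convex $\Omega_1\subseteq\mathbf B_6$ and all valid answers. Then
\[
s\ge(n-1)\Big(\frac18\log\frac1{32n\epsilon}-1\Big).
\]
\end{theorem}
\begin{IEEEproof}
Add dummy queries to obtain $m=\lfloor s/(n-1)\rfloor+1$ rounds of $n-1$ queries each, numbered $j=0,\dots,m-1$. Each round has a basis $p_0,\dots,p_{n-1}$ of $\R^n$, orthonormal in round $0$. For a direction $u$, write $y_l=\ip u{p_l}$, $Y=\max_{l\ge1}|y_l|$, and $\rho_j(u)=Y+5|y_0|$.

At the start of a round, create the points $\pm p_l-5p_0$ for $l\ge1$. One such point of round $0$ is the given initial point. On a query $u$, choose an index $l\ge1$ that maximizes $|y_l|$ among those unused in this round. Choose $\xi_l\in\{\pm1\}$ with $\xi_ly_l=|y_l|$, and create $\xi_lp_l+p_0$. Answer with the earliest created point that maximizes $\ip u\cdot$ among the points created so far, and call this maximum $\phi$. The basis of the next round is
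\[
p_0'=p_0/50,\qquad p_l'=(\xi_lp_l+3p_0)/10\quad(l\ge1).
\]
Let $V$ be the set of all points created in the $m$ rounds.

We check that the answers remain valid. For every $u$, the points of round $j$ have value at most $\rho_j(u)$, and
\[
\rho_{j+1}(u)\le(Y+4|y_0|)/10\le\rho_j(u)\le6\|u\| .
\]
In particular, $V\subseteq\mathbf B_6$. If $u$ is queried in round $j$, the later points of that round have value at most $\phi$ by the choice of $l$. Also $\phi\ge\max\{y_0,Y-5y_0\}$, which implies $Y+4|y_0|\le10\phi$. Hence $\phi\ge\rho_{j+1}(u)\ge0$, so neither the later rounds nor the origin give a larger value. The answers are thus valid for both $\conv V$ and $\conv(V\cup\{0\})$. The output $x_1$ is the same for these two sets. Feasibility for the first gives $x_1\in\conv V$, and accuracy for the second gives $\frac12\|x_1\|^2\le\epsilon$.

Choose $u^*$ with $y_0=50^{-m}$ and $Y=0$ in the basis that follows the last round. Then $y_0=50^{-j}$ in round $j$. If $Y\le5y_0$ in round $j+1$, then $-4y_0\le\xi_ly_l\le-2y_0$ for all $l\ge1$ in round $j$. By backward induction, this holds in every round. Therefore $\ip{u^*}v\le-50^{-m}$ on $V$, and $\|u^*\|^2\le16n$ by round $0$. It follows that $\epsilon\ge2500^{-m}/(32n)$. Since $\log2500<8$ and $s\ge(n-1)(m-1)$, the claim follows.
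\end{IEEEproof}

For $\epsilon\le10^{-10}n^{-2}$, this is $\Omega(n\log(1/\epsilon))$, even for centralized methods. So \eqref{main} is optimal jointly in $n$ and $\epsilon$ in this range, when $\chi$ and $\varsigma R$ are bounded.

\subsection{For the condition number}
The game is a \emph{potential game} if $F=\nabla P$ on $\bm\Omega$ for a continuously differentiable $P$. The Cournot and demand response examples in \cite{xu} are of this type. In such games, the terms $w^j$ of Lemma \ref{l4} telescope after summation over the players.

\begin{theorem}\label{t4}
Let Assumption \ref{a1} hold in a potential game. Run Algorithm \ref{alg2} with the tolerances $\delta_i^k=\delta^k=(R^2/N)(1+\gamma)^{-k}$, $k\ge0$. Then $\|\bx^k-\bx^*\|\le6R\sqrt{k+1}\,e^{-k/(38\chi)}$, and the average number of insertions per player in $k$ iterations is at most $(n+1)(306+11k/\chi)$.

Hence, for $0<\epsilon\le\varsigma D$, an $\epsilon$-NE costs on average $O(n\log(2\chi\varsigma R/\epsilon))$ inserted vertices and $O((n+\chi)\log(2\chi\varsigma R/\epsilon))$ support queries per player, with absolute constants.
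\end{theorem}
\begin{IEEEproof}
Dividing \eqref{desc} by $\delta^{k+1}$ and summing gives
\begin{equation}\label{sum}
\frac{(1+\gamma)E_k}{\delta^k}+\sum_{j=1}^k\frac{\frac\alpha2G_j+\frac1{32}T_{j-1}}{\delta^j}\le(24+2k)N .
\end{equation}
With \eqref{equiv}, this proves the distance bound. The function $P$ is convex and is minimized at $\bx^*$. Put $\Lambda_j=\alpha(P(\bx^j)-P(\bx^*))+T_j/3$, so that $0\le\Lambda_j\le\alpha G_j+T_j/3$. By \eqref{sum}, $\sum_{j=1}^{k-1}\Lambda_j/\delta^j\le11(24+2k)N$. By \eqref{inc}, $\alpha\|F(\bx^0)\|\le2R$, and so $\Lambda_0\le18R^2$.

Using \eqref{inc} and the $c$-Lipschitz continuity of $\nabla P$, we obtain
\begin{align*}
\sum_iw_i^{j+1}&=-\alpha\ip{\bg^j+\bb^j}{\bx^{j+1}-\bx^j}-\tfrac12\ell_{j+1}^2\\
&\le\alpha\big(P(\bx^j)-P(\bx^{j+1})\big)+\tfrac9{64}\sqrt{T_j}\,\ell_{j+1}-\tfrac{15}{32}\ell_{j+1}^2\\
&\le\alpha\big(P(\bx^j)-P(\bx^{j+1})\big)+\tfrac9{128}T_j-\tfrac13\ell_{j+1}^2\le\Lambda_j-\Lambda_{j+1}.
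\end{align*}
Summation by parts gives
\[
\sum_{j=1}^k\sum_i\frac{w_i^j}{\delta^j}\le\frac{\Lambda_0}{\delta^1}+\gamma\sum_{j=1}^{k-1}\frac{\Lambda_j}{\delta^j}\le(34+22\gamma k)N .
\]
The tolerances decrease from $\delta^0\ge D^2$, and $\log(\delta^0/\delta^k)\le\gamma k$. So the average of \eqref{count} is at most $8.5(n+1)(36+23\gamma k)$, which gives the insertion bound. The last statement follows from Lemma \ref{l1}, from $\sqrt{k+1}\le\sqrt{38\chi}\,e^{k/(76\chi)}$, and from the one extra query per iteration.
\end{IEEEproof}

\section{Conclusion}\label{s6}
Refining the inscribed polyhedrons during play has been shown to remove the approximation bias in distributed NE seeking for aggregative games. Under the assumptions of \cite{xu}, the number of vertices per player has been reduced from $O(\epsilon^{-(n-1)})$ to $O(n\chi\log(1/\epsilon))$, with a lower bound matching in $n$ and $\epsilon$. We have not determined whether the factor $\chi$ is necessary in games without a potential.

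\appendices
\section{Proof of Lemma \ref{l2}}\label{pA}
Fix $v\in V$. On $\mathcal A_V$ we have $t\ge\ip uv+\|Ba_v\|$. Since $e_1,\dots,e_n,a_v$ form a basis, $\|Ba_v\|+\nu(B)$ grows at least linearly in $\|B\|$. The objective also tends to $+\infty$ as $\det B\to0$, so its sublevel sets in $\mathcal A_V$ are compact. It is strictly convex in $(u,B)$, and $t$ must take its least feasible value. Hence there is a unique solution.

For any $y$, the objective of \eqref{sub} equals
\[
\big[t-\ip uy+\nu(B)-\tau\log\det B\big]+\tfrac12\|u+y-z\|^2+\tfrac12\|z\|^2-\tfrac12\|z-y\|^2 .
\]
This gives the inequality in (2). For $y=x$, the term $\frac12\|u+y-z\|^2$ and its gradient vanish at the solution. By the first-order optimality condition, the solution also minimizes the convex bracket over $\mathcal A_V$. This gives the equality.

For any $w\in\R^n$, the triple $(u+w,\,t+\max_{v\in V}\ip wv,\,B)$ is feasible. Minimality of the bracket gives $\max_{v\in V}\ip wv\ge\ip wx$, and so $x\in\conv V$. The triples $\theta(u,t,B)$ with $\theta>0$ are also feasible. Differentiating the bracket at $\theta=1$ gives $t-\ip ux+2\nu(B)=\delta$. This proves (1).

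The constraints are convex and differentiable on $B\succ0$, and they hold strictly for large $t$. So the negative gradient of the objective at the solution is a nonnegative combination of gradients of active constraints. The variables range over a space of dimension $(n+1)(n+4)/2$. By Carath\'eodory's theorem for cones, that many constraints suffice, and at least one is needed because the $t$-derivative of the objective is $1$. The optimality conditions persist for this subset, which proves (3).\hfill$\square$

\section{Proof of Lemma \ref{l3}}\label{pB}
Let $(p,B)$ and $(p',B')$ be the solutions for $V$ and $V\cup\{v\}$, where $p=(u,t)$ and $p'=(u',t')$, and let $\omega,\omega'$ be their values. Put $d=p'-p$. The polar decomposition of $B^{-1}B'$ gives $X\succ0$ and an orthogonal $O$ with $B'O=BX$. Then $\|XBa\|=\|B'a\|$ for all $a$, and $\det X=\det B'/\det B$. Consider
\[
S_1=\tfrac14B(I+X)^2B,\qquad S_2=BXB+\tfrac14dd^{\mathrm T}.
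\]
For every $a\in\R^{n+1}$,
\begin{equation}\label{forms}
a^{\mathrm T}S_1a\le\tfrac14(\|Ba\|+\|B'a\|)^2,\qquad a^{\mathrm T}S_2a\le\|Ba\|\,\|B'a\|+\tfrac14\ip ad^2 .
\end{equation}
For $a=a_y$ with $y\in V$, we have $\|Ba\|\le\ip ap$ and $\|B'a\|\le\ip a{p'}$. Both right-hand sides of \eqref{forms} are then at most $\frac14\ip a{p+p'}^2$. So $(\frac12(p+p'),S_j^{1/2})\in\mathcal A_V$ for $j=1,2$.

Taking $a=e_l$ in \eqref{forms} and summing over $l\le n$ gives
\[
\nu(S_j^{1/2})\le\tfrac12\big(\nu(B)+\nu(B')\big)+\tfrac18\|u-u'\|^2 .
\]
The value of $\frac12\|\cdot-z\|^2$ at $\frac12(u+u')$ is exactly $\frac18\|u-u'\|^2$ below the average of its values at $u$ and $u'$. Therefore optimality of $(p,B)$ implies
\[
\omega\le\frac{\omega+\omega'}2-\frac\tau2\log\eta_j,\qquad\eta_j=\frac{\det S_j}{\det B\,\det B'} .
\]
It remains to show that $\max\{\eta_1,\eta_2\}\ge9/8$. Let $\mu_l$ be the eigenvalues of $X$, and let $\mu$ be the least of them. If $\mu\le\frac12$, then
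\[
\eta_1=\prod_l\frac{(1+\mu_l)^2}{4\mu_l}\ge\frac{(1+\mu)^2}{4\mu}\ge\frac98 .
\]
Otherwise put $\xi=X^{-1}B^{-1}d$. Since $\ip{a_v}p\le0$,
\[
0<\|XBa_v\|\le\ip{a_v}{p'}\le\ip{a_v}d=\ip{XBa_v}\xi,
\]
so $\|\xi\|\ge1$. The determinant formula for a rank-one update gives $\eta_2=1+\frac14\xi^{\mathrm T}X\xi\ge1+\mu/4\ge9/8$.\hfill$\square$

\section{Proof of Lemma \ref{l4}}\label{pC}
Write $\tau^j=\delta^j/(n+1)$ and $\Psi_j=\Psi(V^j,\delta^j,x^j)$, and let $m_j$ be the number of insertions in call $j$. Reductions leave $\omega$ unchanged, so Lemma \ref{l3} gives
\[
m_j\tau^j\log\tfrac98\le\omega(V^j,z^j,\delta^j)-\omega(V^{j-1},z^j,\delta^j).
\]
Apply Lemma \ref{l2}(2) with equality to the first term, and with $y=x^{j-1}$ to the second. This yields
\begin{equation}\label{one}
m_j\log\tfrac98\le\Psi(V^{j-1},\delta^j,x^{j-1})-\Psi_j+(n+1)w^j/\delta^j .
\end{equation}

Next we account for the change of tolerance. On $\mathcal A_{V^{j-1}}$, the quantity $\beta=t-\ip u{x^{j-1}}$ is nonnegative because $x^{j-1}\in\conv V^{j-1}$. Scale a feasible triple by $\theta=\min\{1,\delta^{j-1}/\delta^j\}$. This adds $(n+1)\log\theta$ to $\log\det B$, and $(\theta\beta+\theta^2\nu(B))/\tau^{j-1}\le(\beta+\nu(B))/\tau^j$. Hence
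\begin{equation}\label{two}
\Psi(V^{j-1},\delta^j,x^{j-1})\le\Psi_{j-1}+(n+1)\log^+(\delta^j/\delta^{j-1}).
\end{equation}

It remains to bound $\Psi_0-\Psi_k$. For any $x$, the matrix $Z_x=[e_1,\dots,e_n,a_x]$ has determinant $1$. Hadamard's inequality for $BZ_{x^0}$ gives $\det B\le\|Ba_{x^0}\|\prod_{l\le n}\|Be_l\|$. Using $t-\ip u{x^0}\ge\|Ba_{x^0}\|$ in \eqref{psi} and maximizing over these $n+1$ norms separately, we get
\[
\Psi_0\le(\tfrac n2+1)\log\tau^0 .
\]
For the lower bound, abbreviate $x=x^k$ and $\tau=\tau^k$, and put $\rho=\sqrt\tau\min\{1,\sqrt{\delta^k}/D\}$. Choose $B\succ0$ with $Z_x^{\mathrm T}B^2Z_x=\operatorname{diag}(\rho^2I_n,\tau^2)$. Then $\det B=\rho^n\tau$, $\nu(B)=n\rho^2/2$, and $\|Ba_v\|^2=\rho^2\|v-x\|^2+\tau^2$. So $(0,\rho D+\tau,B)\in\mathcal A_{V^k}$. Since $\rho D\le\tau\sqrt{n+1}$ and $\rho^2\le\tau$,
\[
\Psi_k\ge(\tfrac n2+1)\log\tau^k-\tfrac n2\log^+(D^2/\delta^k)-2(n+1).
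\]
As $\delta^0\ge D^2$, we conclude that $\Psi_0-\Psi_k\le(n+1)\big(2+\log^+(\delta^0/\delta^k)\big)$. Summing \eqref{one} and \eqref{two} over $j$ and using $1/\log\frac98<8.5$ gives \eqref{count}.\hfill$\square$

\section{Proof of Lemma \ref{l5}}\label{pD}
Weight balance makes $W$ doubly stochastic and gives $y^{\mathrm T}Ly=\frac12\sum_{i,j}a_{ij}(y_i-y_j)^2$. By the Cauchy--Schwarz inequality, $\|Ly\|^2\le2\bar d\,y^{\mathrm T}Ly$. Hence, for $y\perp\bm1_N$,
\[
\|Wy\|^2\le\|y\|^2-\frac{y^{\mathrm T}Ly}{2\bar d}\le\Big(1-\frac\lambda{2\bar d}\Big)\|y\|^2,\qquad\|W^Ky\|\le\theta\|y\|,\quad\theta=\frac1{8\chi}.
\]
The average of the $\zeta_i^k$ is $\mathcal Q(\bx^k)$. Thus $\bm\sigma^k=\bm\zeta^k-\bm1_N\otimes\mathcal Q(\bx^k)$ satisfies $\|\bm\sigma^0\|\le\theta c_3R$ and $\|\bm\sigma^k\|\le\theta(\|\bm\sigma^{k-1}\|+c_3\ell_k)$. Since $\ell_k\le\sqrt{T_k}$ and $\sqrt{T_{k-1}}\le\frac65\sqrt{T_k}$, induction gives $\|\bm\sigma^k\|\le2\theta c_3\sqrt{T_k}$. Multiplying by $c_2$ proves the first bound in \eqref{inc}.

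For $k\ge1$, it follows that $\|\bb^k\|\le c\ell_k+\frac\kappa4(\sqrt{T_k}+\sqrt{T_{k-1}})\le2c\sqrt{T_k}$, and
\[
\|\bz^{k+1}-\bz^k\|=\|\bx^k-\bx^{k-1}-\alpha(2\bb^k-\bb^{k-1})\|\le\tfrac75\sqrt{T_k}.
\]
For $k=0$, we have $\bb^0=0$ and $\|\bz^1-\bz^0\|=\alpha\|\bg^0\|\le R$. This proves \eqref{inc}. Then \eqref{equiv} follows from $2\alpha|\ip{\bb^k}{\bx^k-\bx^*}|\le\frac18(r_k^2+T_k)$.

Now sum \eqref{gap} over the players with $y=x_i^*$ to obtain
\[
r_{k+1}^2+\ell_{k+1}^2+2\alpha\ip{\bg^k+\bb^k}{\bx^{k+1}-\bx^*}\le r_k^2+2\Delta_{k+1}.
\]
Put $A_k=E_k-\frac7{16}T_k$. With $\bg^k=\bg^{k+1}-\bb^{k+1}$, this becomes
\[
A_{k+1}+\ell_{k+1}^2+2\alpha\ip{\bg^{k+1}}{\bx^{k+1}-\bx^*}+2\alpha\ip{\bb^k}{\bx^{k+1}-\bx^k}\le A_k+2\Delta_{k+1}.
\]
By \eqref{inc}, $G_{k+1}\ge\kappa r_{k+1}^2$, and $\alpha\kappa\le\frac1{16}$,
\begin{align*}
2\alpha\ip{\bg^{k+1}}{\bx^{k+1}-\bx^*}&\ge2\alpha G_{k+1}-\tfrac{\alpha\kappa}2r_{k+1}\sqrt{T_{k+1}}\ge\tfrac\alpha2G_{k+1}+\alpha\kappa r_{k+1}^2-\tfrac1{128}T_{k+1},\\
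2\alpha\ip{\bb^k}{\bx^{k+1}-\bx^k}&\ge-\tfrac12\ell_{k+1}^2-\tfrac1{32}T_k .
\end{align*}
Substituting these bounds and $\ell_{k+1}^2=T_{k+1}-\frac34T_k$ yields
\[
E_{k+1}+\alpha\kappa r_{k+1}^2+\tfrac7{128}T_{k+1}+\tfrac\alpha2G_{k+1}+\tfrac1{32}T_k\le E_k+2\Delta_{k+1}.
\]
Finally, $\gamma=\frac89\alpha\kappa$ and \eqref{equiv} give $\gamma E_{k+1}\le\alpha\kappa r_{k+1}^2+\frac1{32}T_{k+1}$. This proves \eqref{desc}.\hfill$\square$

\end{document}
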